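# Optimal Voting Corrections for the Subsampling Bias of Softmax Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models estimate a softmax-weighted centroid from a minibatch of $n$ samples. Analytical Bias Correction (ABC) lowers the bias of this estimate from $O(1/n)$ to $O(1/n^2)$ without leaving the convex hull of the batch. We observe that ABC is the expected outcome of a *majority vote* among three draws from the softmax. We then ask how much bias can be removed with $m$ such votes, without seeing any weight. Plurality voting fails for every $m>3$. We instead construct *Voting Bias Correction* (VBC), an explicit lottery on the vote counts, and prove that $2k-1$ votes give bias $O(n^{-k})$ whenever the weights have $k+1$ moments. This is optimal. For weights at most $B\ge2$ times their mean, the least worst-case bias with $m$ votes is $(\Theta(Bm/n))^{\lceil m/2\rceil}$, uniformly for $m$ up to a constant multiple of $n/B$. The lower bound covers all polynomial corrections of degree $m$ that preserve the convex hull. We also show that the VBC probabilities are forced whenever more than half of the votes are distinct.

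## 1 Introduction

Drifting models [1] train a one-step generator with a field built from softmax-weighted centroids. These centroids are computed on minibatches, and self-normalization biases them. Zhang et al. [2] remove the leading bias with ABC, which replaces the softmax weights $\alpha_i$ by

$$
\gamma_i^{\rm ABC}=\alpha_i\Big(1+\alpha_i-\sum_j\alpha_j^2\Big).\tag{1}
$$

Although (1) comes from subtracting a Taylor term, it is again a probability vector, and it does not involve $n$.

Both facts have a simple explanation. Let three voters independently choose a batch point, each picking $i$ with probability $\alpha_i$. Return the majority choice, or a random vote if all three differ. The winner has law (1). ABC can therefore be carried out *without access to the weights*. This situation arises when judges choose among candidates according to latent scores, or when a particle approximation is available only through resampling.

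How much bias can $m$ votes remove? A larger plurality election overcorrects and brings the bias back to order $1/n$. The right rule is less intuitive: if five votes split $2,2,1$, it must choose *uniformly* among the three candidates.

Our contributions are as follows.

1. We identify ABC with majority of three, and prove a nonasymptotic lower bound for every $m$-vote rule and every hull-preserving polynomial correction of degree $m$.
2. We construct VBC, which attains this bound up to an absolute constant in the base. Hence $2k-1$ votes, or degree $2k-1$, are necessary and sufficient for bias $O(n^{-k})$. With $O(n/B)$ votes, VBC matches the best sampler that sees all weights, up to a constant in the exponent.
3. We characterize the universal voting rules of each order, and give a three-line successor to ABC with bias $O(1/n^3)$ and the same first-order variance.

### 1.1 Related Work

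**Self-normalization bias.** ABC specializes a classical ratio correction of Tin [3]. Uncorrected importance resampling, which is the one-vote rule, has bias $O(1/n)$ under a second-moment condition [4]. Skare et al. [5] obtain $O(1/n^2)$ by modifying the resampling weights, and BR-SNIS [6] reduces bias by iterating over changing candidate pools. The closest result is that of Shin et al. [7]. Their Uniform Race sampler attains the exact minimax total-variation error $(1-1/B)^n$ among procedures that return a batch point. Its selection probabilities are

$$
w_i\int_0^{1/\max_jw_j}\prod_{j\ne i}(1-tw_j)\,dt,\tag{2}
$$

which are also those of the permute-and-flip mechanism [8]. We borrow this integrand in both our construction and our lower bound. Formula (2) requires the numerical weights. For votes on a single batch, we know of no earlier guarantee beyond the second order implicit in ABC, and no lower bound in terms of the number of votes.

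**Voting and choice feedback.** The right side of (1) is known in distributed computing as the mean update of 3-majority dynamics [9, Lemma 2.1]. That literature also uses Poisson embeddings of votes [10], but its aim is to amplify the most popular opinion. Sampling from comparisons on varying subsets of a finite domain is studied in [11]. Here the candidates are themselves random, and the vote must cancel the bias of having subsampled them.

## 2 Preliminaries

**The minibatch centroid.** Let $y_1,\dots,y_n$ be i.i.d. from $p$, with weights $w_i=w(y_i)>0$. In a drifting model with query $x$, $w(y)\propto\exp(-\|x-y\|/\tau)$. Rescaling $w$ changes nothing, so we take $\mathbb E[w]=1$. Write

$$
S=\sum_iw_i,\qquad \alpha_i=\frac{w_i}{S},\qquad s_r=\sum_i\alpha_i^r,\qquad \mu_r=\mathbb E[w^r].
$$

The target law is $p^*=wp$. Its mean $T^*$ is estimated by $T_n=\sum_i\alpha_iy_i$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

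**Corrections.** A *correction* maps each probability vector $\alpha$ to a probability vector $\gamma(\alpha)$. Thus $T_n^\gamma=\sum_i\gamma_iy_i$ lies in the convex hull of the batch. We measure bias in total variation:

$$
b(\gamma)=\sup_A\Big|\,\mathbb E\sum_i\gamma_i\mathbf 1_A(y_i)-p^*(A)\Big|.
$$

If $\|y\|\le R$, then $\|\mathbb E[T_n^\gamma]-T^*\|\le2R\,b(\gamma)$.

**Votes.** Given the batch, the votes $I_1,\dots,I_m$ are independent draws from $\alpha$. Their *tally* $N$ records the number $N_i$ of votes for candidate $i$. If $\ell$ candidates receive a vote, the tally has $m-\ell$ *repeats*.

An *$m$-vote rule* maps each tally to a probability vector $\phi(N)$, from which the winner is drawn. It induces the correction

$$
\gamma(\alpha)=\mathbb E[\phi(N)\mid\alpha],
$$

a polynomial of degree at most $m$, and its bias is $b(\gamma)$. Procedures that use the order of the votes or stop early are included by conditioning on $N$.

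A rule is *universal* if it gives probability zero to candidates without votes, and $\phi_i$ depends only on $N_i$ and the multiset of nonzero counts. In particular, it does not depend on $n$.

## 3 The Voting Problem

We start with an exact result for three votes, and then bound what any number of votes can achieve.

**The three-vote case.**

**Proposition 3.1 (ABC is a majority vote).** *Majority of three, with three-way ties broken uniformly, induces the correction (1).*

*Proof.* As in [9], candidate $i$ wins with probability

$$
\alpha_i^3+3\alpha_i^2(1-\alpha_i)+\alpha_i\big[(1-\alpha_i)^2-(s_2-\alpha_i^2)\big]=\alpha_i(1+\alpha_i-s_2).\qquad\square
$$

**The limit for general $m$.** Going from one vote to three gains one power of $n$. No rule can improve on this exchange rate, even if it is tailored to the batch size.

> **Theorem 3.2 (Lower bound).** Let $B\ge2$ and $1\le k\le cn/B$. Let $\gamma$ be a correction whose coordinates are polynomials of degree at most $2k$, with coefficients that may depend on $n$ and $B$. There is a three-point distribution with $0<w\le B$ for which
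> $$b(\gamma)\ge(cBk/n)^k.$$

*Proof sketch.* Replace two batch points of weights $(1,1)$ by points of weights $(2,0)$. The total weight is unchanged, so at least two votes must fall on the pair to reveal the replacement. As a result, a $k$-th finite difference in the number of replacements annihilates the gap between the probabilities that $\gamma$ assigns to two tagged points. It does not annihilate this gap for the nearly unbiased weights (2). The two weightings must therefore differ on some batch, and an inversion argument shows that averaging over batches cannot hide the difference. See Appendix A. $\square$

**Remark 3.3 (The bound applies to drifting centroids).** The hard instances have weights proportional to $\delta,1,2$ with $0<\delta<1/2$. The drifting kernel realizes them at $x=0$ with the points $(-1,0)$, $(0,\frac12+\tau\log2)$ and $(\frac12,0)$, where $\delta=2e^{-1/(2\tau)}$. These points form a uniformly nondegenerate triangle in the unit disk. Hence the same bound, with a smaller $c$, holds for $\|\mathbb E[T_n^\gamma]-T^*\|$.

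**From the obstruction to a rule.** Theorem 3.2 shows that bias $O(n^{-k})$ requires at least $2k-1$ votes. To attain this count, we must cancel all lower-order bias terms while keeping every selection probability nonnegative. The next section does both.

## 4 Voting Bias Correction

### 4.1 Construction

We put the vote counts in place of the weights in (2), and integrate up to one:

$$
\boxed{\;\Phi_i(N)=N_i\int_0^1\prod_{j\ne i}(1-tN_j)\,dt.\;}\tag{3}
$$

**VBC** draws the winner from $\Phi(N)$ if $\ell>m/2$. Otherwise it uses plurality with uniform tie-breaking. We write $\gamma^{(m)}$ for the induced correction.

One or two votes give the standard weights, and three give ABC. Five give the following rule.

| Nonzero counts | Selection probabilities |
|---|---|
| $1,1,1,1,1$ | $\frac15$ each |
| $2,1,1,1$ | $\frac12,\frac16,\frac16,\frac16$ |
| $2,2,1$ | $\frac13$ each |
| some count at least $3$ | the majority candidate wins |

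### 4.2 Formal Guarantees

The factors in (3) change sign inside the range of integration, so we first check that VBC is a valid lottery.

**Lemma 4.1.** *If $r\ge1$, $x_1,\dots,x_r\ge1$ and $\sum_jx_j\le2r$, then*

$$
\int_0^1\prod_{j=1}^r(1-tx_j)\,dt\ \ge\ \frac{2r-\sum_jx_j}{r(r+1)}\ \ge\ 0.
$$

*Proof.* Put $a_j=x_j-1\ge0$ and $E_h=e_h(a)/\binom rh$, where $e_h$ is the $h$-th elementary symmetric polynomial. Expand $\prod_j((1-t)-ta_j)$ and evaluate the beta integrals. The left side becomes

$$
\frac1{r+1}\sum_{h=0}^r(-1)^hE_h.
$$

We have $E_0=1\ge E_1$. Maclaurin's inequality states that $E_h^{1/h}$ is nonincreasing for $h\ge1$, so $E_h\le1$ and $E_{h+1}\le E_h^{(h+1)/h}\le E_h$. The alternating sum is therefore at least $1-E_1=(2r-\sum_jx_j)/r$. $\square$

**Proposition 4.2 (Convex hull and monotonicity).** *If $\ell>m/2$, then $\Phi(N)$ is a probability vector, and $N_i\ge N_j$ implies $\Phi_i\ge\Phi_j$.*

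*Proof.* Since $m\le2\ell-1$, some candidate has exactly one vote. Hence

$$
\sum_i\Phi_i=-\int_0^1\frac{d}{dt}\prod_j(1-tN_j)\,dt=1-\prod_j(1-N_j)=1.
$$

If $N_i\ge1$, the other $\ell-1$ nonzero counts sum to at most $2(\ell-1)$, so Lemma 4.1 gives $\Phi_i\ge0$. If $N_i>N_j\ge1$, then

$$
\Phi_i-\Phi_j=(N_i-N_j)\int_0^1\prod_{h\ne i,j}(1-tN_h)\,dt.
$$

The remaining counts sum to at most $m-3\le2(\ell-2)$, so the lemma applies again. Empty products equal one. $\square$

> **Theorem 4.3 (Bias reduction).** For all $n,m\ge1$, with $k=\lceil m/2\rceil$,
> $$b(\gamma^{(m)})\le(Ck/n)^k\,\mathbb E[w^{k+1}].$$

*Proof sketch.* Let votes arrive as independent Poisson processes with rates $w_i$. Formula (3) is the mean of a sum over votes, in which a vote for $i$ contributes $\prod_{j\ne i}(1-M_j)$ and $M_j$ is the current count of $j$. A rival with exactly one vote makes this product zero. Each rival that appears must therefore have at least two votes, and every two votes cost a factor of order $1/n$. See Appendix B.1. $\square$

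Since $w\le B$ implies $\mu_{k+1}\le B^k$, Theorems 3.2 and 4.3 answer our question.

> **Corollary 4.4 (Minimax bias).** For $B\ge2$ and $1\le m\le cn/B$,
> $$\Big(\frac{cBm}{n}\Big)^{\lceil m/2\rceil}\le\ \inf_\gamma\ \sup_{(p,w):\,w\le B}b(\gamma)\ \le\Big(\frac{CBm}{n}\Big)^{\lceil m/2\rceil}.$$
> The infimum may be taken over $m$-vote rules or over polynomial corrections of degree at most $m$.

For large $n/B$, taking $k=\lfloor n/(eCB)\rfloor$ in Theorem 4.3 gives bias at most $e^{-k}$. Thus $O(n/B)$ votes match the full-information optimum $(1-1/B)^n$ of [7] up to a constant in the exponent, although most candidates receive no vote.

The next result shows that formula (3) is forced.

**Theorem 4.5 (Uniqueness).** *Fix $m$ and $1\le j\le\lceil m/2\rceil$. A universal $m$-vote rule has bias $O(n^{-j})$ for every $p$ and every bounded $w$ if and only if it equals $\Phi$ on all tallies with fewer than $j$ repeats.*

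The proof is in Appendix B.2. On a tally with one repeat, (3) gives the doubled candidate probability $2/(m-1)$, whereas plurality gives it probability one. Plurality therefore fails to remove the $1/n$ bias for every $m>3$.

The variance guarantee of ABC extends to every order, by the argument of [2, Proposition 4.3].

**Proposition 4.6 (First-order variance).** *For fixed $m$ and bounded $w$ and $y$, the total variances of $T_n^{\gamma^{(m)}}$ and $T_n$ differ by $O(n^{-3/2})$.*

*Proof.* We have $\gamma^{(m)}-\alpha=\mathbb E[\phi(N)-N/m\mid\alpha]$, and the integrand vanishes when all votes are distinct. A union bound over pairs of votes gives $\|\gamma^{(m)}-\alpha\|_1\le m^2s_2$. If $w\le B$, then $s_2\le\min(1,B/S)$, and Hoeffding's inequality gives $\mathbb E[s_2^2]=O(n^{-2})$. Since $T_n$ has total variance $O(1/n)$ [2], Cauchy–Schwarz completes the proof. $\square$

### 4.3 Implementation

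When the weights are available, as in drifting models, the votes can be averaged out. Five votes give

$$
\gamma_i^{(5)}=\alpha_i\Big[1+(1-3s_2)(\alpha_i-s_2)+2(\alpha_i^2-s_3)+(\alpha_i^3-s_4)+2\alpha_i(s_3-\alpha_is_2)\Big],\tag{4}
$$

as verified in Appendix B.3. With softmax weights `a` and features `Y`:

```python
s2, s3, s4 = [(a**r).sum(-1, keepdim=True) for r in (2, 3, 4)]
g = a * (1 + (1-3*s2)*(a-s2) + 2*(a**2-s3) + a**3-s4 + 2*a*(s3-a*s2))
T_vbc = g @ Y
```

**Complexity analysis.** Formula (4) adds $O(n)$ scalar operations per query to the usual matrix product. By Theorem 3.2, no hull-preserving polynomial of lower degree has bias $O(n^{-3})$.

**On random poll sizes.** The threshold $2k-1$ concerns the maximum number of votes. The expected number can be arbitrarily close to one.

**Proposition 4.7.** *Let $k\ge2$, $m\ge2k-1$ and $q=\frac{k(k-1)}{(m-k+1)(m-k)}$. There is a procedure that draws $m$ votes with probability $q$, draws one vote otherwise, and has bias $O(n^{-k})$ for bounded $w$.*

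*Proof.* Let $\psi=\Phi$ on tallies with $d<k$ repeats, and $\psi=N/m$ otherwise. Its bias is $O(n^{-k})$ by Theorem 4.5. For $d<k$, Lemma 4.1 and $m=\ell+d$ give

$$
\Phi_i\ge N_i\frac{\ell-1-d}{\ell(\ell-1)}=\frac{N_i}m\Big(1-\frac{d(d+1)}{\ell(\ell-1)}\Big)\ge(1-q)\frac{N_i}m.
$$

Thus $\psi=(1-q)N/m+q\psi'$ for a valid rule $\psi'$. The rule $N/m$ induces the same correction as a single vote. $\square$

## 5 An Exact Toy Example

Let $y$ be uniform on $\{-1,1\}$ and $w=1+\varepsilon y$, so that $T^*=\varepsilon$. At $\varepsilon=0$, the tally is independent of the batch, and the derivative of its conditional log-likelihood is $\sum_j(N_j-m/n)y_j$. Therefore

$$
\lim_{\varepsilon\to0}\frac{\mathbb E[T_n^\gamma]-T^*}{T^*}=\mathbb E\Big[\sum_i\phi_i(N)N_i\Big]-\frac mn-1,
$$

where the votes on the right are uniform. Summing over tally patterns gives the following values.

| Rule | Limiting relative bias | At $n=8$ |
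|---|---|---|
| One vote (standard) | $-n^{-1}$ | $-0.125$ |
| Majority of three (ABC) | $-n^{-2}$ | $-0.0156$ |
| Plurality of five | $5n^{-1}-25n^{-2}+40n^{-3}-21n^{-4}$ | $+0.307$ |
| VBC with five votes | $-n^{-4}$ | $-0.00024$ |

At $n=8$, plurality of five is worse than no correction. The fourth-order decay of VBC is special to this limit, since its worst-case order is three.

## 6 Conclusion

ABC is the three-vote member of a family of elections that remove self-normalization bias. Every two additional votes gain one power of the batch size, and no rule on a fixed batch does better. Averaging over the votes gives hull-preserving analytical corrections of every order with the least possible degree.

## Appendix A. Proofs for Section 3 (The Voting Problem)

### A.1 Proof of Theorem 3.2 (Lower Bound)

**Setup.** Averaging $\gamma$ over relabelings of the batch preserves its bias and the degree bound. We may thus assume that it is permutation equivariant. By the fundamental theorem of symmetric polynomials and $s_1=1$, the coordinate $\gamma_1$ is a linear combination of monomials

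$$
\alpha_1^{r_0}s_{r_1}\cdots s_{r_l},\qquad r_1,\dots,r_l\ge2,\qquad r_0+r_1+\dots+r_l\le2k.\tag{5}
$$

Put $n'=n-1$ and $\sigma=\lfloor4n'/(5B)\rfloor$. By choosing the constant in the hypothesis small, we can make $k/\sigma$ smaller than any given absolute constant.

Consider points of types $0,1,2$, with probabilities $\theta_0,\theta_1,\theta_2$ and weights proportional to $\delta,1,2$. Let

$$
\Theta=\{\theta:\ |n'\theta_a-\sigma|\le\sigma/20\ \text{ for }a=1,2\}.
$$

On $\Theta$ we have $\theta_1,\theta_2\in[0.7/B,\,0.9/B]$. Hence $\theta_0\ge0.1$ and $\bar w:=\theta_1+2\theta_2>2/B$, so the normalized weights are at most $B$. Let $\epsilon$ be the supremum of $b(\gamma)$ over $\theta\in\Theta$ and $0<\delta<1/2$.

For $a\in\{1,2\}$, let $g_a(K)$ be the value of $\gamma_1$ at $\delta=0$ when point $1$ has type $a$ and the other $n'$ points include $K_1$ of type $1$ and $K_2$ of type $2$. Write $\mathbb E_\theta$ for expectation over the multinomial counts $K$. Letting $\delta\downarrow0$ gives

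$$
|n\theta_a\mathbb E_\theta[g_a]-a\theta_a/\bar w|\le\epsilon .
$$

Following (2), define

$$
g_a^*(K)=a\int_0^{1/2}(1-t)^{K_1}(1-2t)^{K_2}\,dt,\qquad h_a=g_a-g_a^*.
$$

The integrand has mean $(1-t\bar w)^{n-1}$, so $n\theta_a\mathbb E_\theta[g_a^*]=(a\theta_a/\bar w)\big(1-(1-\bar w/2)^n\big)$. Since $n\bar w/2\ge\sigma$ and $n\theta_a\ge\sigma/2$,

$$
|\mathbb E_\theta[h_a]|\le2(\epsilon+e^{-\sigma})/\sigma\qquad(\theta\in\Theta).\tag{6}
$$

Also, $|h_a|\le1$ at all feasible counts.

**Step 1. Find a batch with a large discrepancy.** Let $\Delta=\lfloor\sigma/(100k)\rfloor$ and $K^{(j)}=(\sigma-2j\Delta,\ \sigma+j\Delta)$ for $0\le j\le k$. Consider a batch with one tagged point of each nonzero type and additional counts $K^{(j)}$. The difference between the probabilities of the tagged points is

$$
D_j=g_2\big(K^{(j)}+(1,0)\big)-g_1\big(K^{(j)}+(0,1)\big).
$$

The total weight is $3\sigma+3$ for every $j$, so each $s_r$ is affine in $j$. Monomials (5) with $r_0=0$ cancel in $D_j$, and all others have $l\le k-1$. Thus $D_j$ has degree at most $k-1$ in $j$, and

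$$
\sum_j(-1)^j\binom kjD_j=0.
$$

Let $D_j^*$ be the same difference for $g^*$, and put $\rho(t)=(1-2t)/(1-t)^2\in[0,1-t^2]$. Since $2(1-t)-(1-2t)=1$,

$$
\sum_j(-1)^j\binom kjD_j^*=\int_0^{1/2}(1-t)^\sigma(1-2t)^\sigma\big(1-\rho(t)^\Delta\big)^k\,dt.
$$

The integrand is nonnegative. For $t\in[k/\sigma,2k/\sigma]$, the product of its first two factors is at least $e^{-12k}$, and $1-\rho^\Delta\ge1-e^{-\Delta t^2}\ge ck/\sigma$. The integral is therefore at least $\sigma^{-1}(ck/\sigma)^k$.

Subtracting the two identities gives a combination of values of $h_1,h_2$ whose coefficients have total absolute value $2^{k+1}$. Hence, for some $h\in\{h_1,h_2\}$ and some integer point $K^*$,

$$
|h(K^*)|\ge\sigma^{-1}(ck/\sigma)^k,\qquad \|K^*-(\sigma,\sigma)\|_\infty\le\sigma/40.\tag{7}
$$

**Step 2. Extend $h$ to complex counts.** Let $U=\{K\in\mathbb C^2:\|K-(\sigma,\sigma)\|_\infty\le\sigma/2\}$. The function $g_a^*$ is holomorphic near $U$ and bounded by one.

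By (5), $Q(K)=(a+K_1+2K_2)^{2k}g_a(K)$ is a polynomial of degree at most $2k$. Put $v=\lfloor\sigma/(2k)\rfloor\ge\sigma/(4k)$. The grid $\{0,v,\dots,2kv\}^2$ consists of feasible counts, so $|Q|\le(4\sigma)^{2k}$ on it. At any point of modulus at most $3\sigma/2$, the absolute values of the one-dimensional Lagrange basis polynomials sum to at most

$$
\sum_{i=0}^{2k}\frac{(5\sigma/(2v))^{2k}}{i!\,(2k-i)!}\le\frac{(20k)^{2k}}{(2k)!}\le C^k.
$$

Interpolating in both variables, and using $|a+K_1+2K_2|\ge3\sigma/2$ on $U$, shows that $h$ extends holomorphically with $|h|\le A:=C^k$ on $U$.

**Step 3. Approximate $h$ by a polynomial.** Let $L=\lceil3k\log(\sigma/k)\rceil$. Then $L^2/\sigma\le Ck$, and $L/\sigma$ is as small as we wish. Let $P$ be the Taylor polynomial of $h$ of total degree $L$ at $(\sigma,\sigma)$, and put $X=\|K-(\sigma,\sigma)\|_\infty/\sigma$.

Cauchy's estimate bounds the homogeneous term of degree $j$ by $A(2X)^j$. If $X\le1/4$, summing the tail gives $|h-P|\le A(2X)^L$. If $X>1/4$ and $K$ is feasible, then $|h|\le1\le(4X)^L$ and $|P|\le2A(4X)^L$. Thus, at all feasible counts,

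$$
|h(K)-P(K)|\le3A(4X)^L.\tag{8}
$$

For $\theta\in\Theta$, Bernstein's concentration inequality gives $(\mathbb E_\theta|K_a-n'\theta_a|^L)^{1/L}\le C(\sqrt{\sigma L}+L)$. It follows that

$$
(\mathbb E_\theta[X^L])^{1/L}\le\tfrac1{20}+C\sqrt{L/\sigma}\le\tfrac1{4e}.
$$

By the factorial moments of the multinomial law, $H(\theta_1,\theta_2):=\mathbb E_\theta[P]$ is a polynomial of degree at most $L$. Equations (6) and (8) give

$$
|H|\le\eta:=2(\epsilon+e^{-\sigma})/\sigma+3Ae^{-L}\quad\text{on }\Theta.\tag{9}
$$

**Step 4. Invert the average over batches.** Let $\theta_a^*=K_a^*/n'$ for $a=1,2$. For $\xi\in[-\pi,\pi]^2$, put $z_a=\theta_a^*e^{i\xi_a}$ and $Z=\theta_0^*+z_1+z_2$. The multinomial formula and Fourier inversion give

$$
P(K^*)\Pr\nolimits_{\theta^*}(K=K^*)=\frac1{4\pi^2}\int Z^{n'}H\Big(\frac{z_1}Z,\frac{z_2}Z\Big)e^{-i\xi\cdot K^*}\,d\xi,\tag{10}
$$

where the null set $\{Z=0\}$ is ignored. Stirling's formula bounds the probability on the left below by $c/\sigma$. Moreover,

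$$
|Z|^2\le1-2\theta_0^*\sum_{a=1}^2\theta_a^*(1-\cos\xi_a)\le e^{-c\sigma|\xi|^2/n'},
\qquad
\Big|\frac{z_a}Z-\theta_a^*\Big|\le\frac{2\theta_a^*|\xi|}{|Z|}.
$$

We use Bernstein's lemma [12, Section 5.5]: a complex polynomial of degree at most $L$ that is bounded by $\eta$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by

$$
\eta\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^L\le\eta(1+2|\zeta|)^L.
$$

The set $\Theta$ contains the square of half-width $\sigma/(40n')$ about $\theta^*$. Applying the lemma in each variable gives

$$
|H(z_1/Z,z_2/Z)|\le\eta\big(1+C|\xi|/|Z|\big)^{2L}\le\eta|Z|^{-2L}e^{CL|\xi|}.
$$

Since $2L\le n'/2$, equation (10) yields

$$
|P(K^*)|\le C\sigma\eta\int_{\mathbb R^2}e^{-c\sigma|\xi|^2+CL|\xi|}\,d\xi\le C\eta\,e^{CL^2/\sigma}\le C^k\eta.\tag{11}
$$

**Step 5. Conclude.** At $K^*$ we have $4X\le1/10$, so (8) and (11) give $|h(K^*)|\le C^k\eta$. Together with (7) and (9), this implies

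$$
(c_1k/\sigma)^k\le\epsilon+e^{-\sigma}+C^k\sigma e^{-L}
$$

for an absolute constant $c_1>0$. Here $e^{-\sigma}\le(2k/\sigma)^{2k}$ and $\sigma e^{-L}\le\sigma(k/\sigma)^{3k}\le k(k/\sigma)^{2k}$. For small enough $k/\sigma$, the last two terms total at most half of the left side. Thus $\epsilon\ge\frac12(c_1k/\sigma)^k$, and the theorem follows from $\sigma\le n/B$. $\square$

## Appendix B. Proofs for Section 4 (Voting Bias Correction)

### B.1 Proof of Theorem 4.3 (Bias Reduction)

**Setup.** We may assume $n\ge2$ and $\mu_{k+1}<\infty$. Put $\kappa=\mu_{k+1}^{1/k}$. Jensen's inequality under $p^*$ gives

$$
\mu_{1+x}\le\kappa^x\qquad(0\le x\le k).\tag{12}
$$

Let $\Lambda(u)=\mathbb E[e^{-uw}]$ and $u_0=1/(2\mu_2)$. Then

$$
\Lambda(u)\le1-u+\mu_2u^2/2\le1-3u/4\qquad(0\le u\le u_0).\tag{13}
$$

Fix a set $A$ and put $f=\mathbf 1_A-p^*(A)$, so that $|f|\le1$ and $\mathbb E[wf]=0$. With $\phi$ denoting VBC, we must bound $|\mathbb E\sum_i\phi_i(N)f(y_i)|$.

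**Step 1. Bound the number of repeats.** For $1\le j\le k$, we claim that

$$
\Pr(m-\ell\ge j)\le2^{m+1}(2m/n)^j\mu_{j+1}+e^{-n/(8\mu_2)}.\tag{14}
$$

If there are at least $j$ repeats, choose $j$ repeated votes and join each to an earlier equal vote. This gives a forest with $j$ edges on the $m$ positions, and there are at most $2^mm^j$ choices. Given $\alpha$, the votes on a tree with $r$ edges agree with probability $s_{r+1}\le s_{j+1}^{r/j}$, by Jensen's inequality. Each forest therefore has probability at most $s_{j+1}$. Now

$$
\mathbb E[s_{j+1};\,S\ge n/2]\le2(2/n)^j\mu_{j+1},\qquad
\Pr(S<n/2)\le e^{nu_0/2}\Lambda(u_0)^n\le e^{-n/(8\mu_2)},
$$

which proves (14).

**Step 2. Write $\Phi$ as a sum over votes.** Let $N^{(r)}$ be the tally of the first $r$ votes, and define

$$
X_r=f(y_{I_r})\prod_{j\ne I_r}\big(1-N_j^{(r-1)}\big),\qquad |X_r|\le2^{r-1}.
$$

Given the batch and the final tally, the votes are in uniformly random order. As in Owen's formula for the Shapley value [13], generate this order by independent uniform times in $[0,1]$. When a vote for $i$ arrives at time $t$, the other counts are independent $\mathrm{Bin}(N_j,t)$ variables. Hence

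$$
\mathbb E\Big[\sum_{r\le m}X_r\ \Big|\ y_1,\dots,y_n,N\Big]=\sum_i\Phi_i(N)f(y_i).
$$

In particular, the right side has absolute value at most $2^m-1$. Since $\phi=\Phi$ unless there are at least $k$ repeats,

$$
\Big|\mathbb E\sum_i\phi_if(y_i)\Big|\le\Big|\mathbb E\sum_{r\le m}X_r\Big|+2^m\Pr(m-\ell\ge k).\tag{15}
$$

**Step 3. Embed the votes in continuous time.** Given the batch, let $M_i(u)$ be independent Poisson processes with rates $w_i$. Their successive arrivals, at times $\tau_1<\tau_2<\cdots$, have the law of the votes. Unconditionally, the pairs $(y_i,M_i)$ are i.i.d. By (13),

$$
\Pr(\tau_m>u_0)\le2^m\,\mathbb E\big[2^{-\sum_iM_i(u_0)}\big]=2^m\Lambda(u_0/2)^n\le2^me^{-n/(8\mu_2)}.
$$

Discarding the terms with $\tau_r>u_0$ therefore changes $\mathbb E\sum_{r\le m}X_r$ by at most $4^me^{-n/(8\mu_2)}$.

Write $M_i=M_i(u)$, $V=\sum_{j\ge2}M_j$ and $\Pi=\prod_{j\ge2}(1-M_j)$. The compensation formula for Poisson processes gives

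$$
\mathbb E\sum_{r\le m}X_r\mathbf 1\{\tau_r\le u_0\}=n\int_0^{u_0}J(u)\,du,
\qquad
J(u)=\mathbb E\big[w_1f(y_1)\Pi;\ M_1+V<m\big].
$$

By independence and $\mathbb E[wf]=0$,

$$
J(u)=-\sum_{v=0}^{m-1}\mathbb E[\Pi;\,V=v]\ \mathbb E[w_1f(y_1);\,M_1\ge m-v].\tag{16}
$$

**Step 4. Bound the two factors.** A Poisson variable $M$ with mean $\lambda$ satisfies $\Pr(M\ge j)\le\min(1,\lambda^j)\le\lambda^x$ for every real $x\in[0,j]$. For $0\le v<m$, we have $0\le k-v/2\le m-v$. Thus (12) gives

$$
\big|\mathbb E[w_1f(y_1);\,M_1\ge m-v]\big|\le(u\kappa)^{k-v/2}.
$$

Likewise, for $2\le j<m$,

$$
\Pr(M_2=j)\le\mathbb E[(uw)^{1+j/2}]\le u(u\kappa)^{j/2}.
$$

Set $z=1/(3\sqrt{u\kappa})$. The term $j=1$ vanishes in the following sum, so

$$
\sum_{j=0}^{m-1}|1-j|\Pr(M_2=j)z^j\le\Lambda(u)+u\sum_{j\ge2}(j-1)3^{-j}=\Lambda(u)+\frac u4\le e^{-u/2}.
$$

Raising this to the power $n-1$ and keeping the terms of total count $v$ gives

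$$
\mathbb E[|\Pi|;\,V=v]\le3^v(u\kappa)^{v/2}e^{-(n-1)u/2}.
$$

Substituting into (16) yields $|J(u)|\le(9u\kappa)^ke^{-nu/4}$. Therefore

$$
n\int_0^{u_0}|J(u)|\,du\le4\,k!\,(36\kappa/n)^k.
$$

**Step 5. Conclude.** Combining (14), (15) and Steps 3 and 4,

$$
b(\gamma^{(m)})\le4\,k!\,(36\kappa/n)^k+2\cdot4^m(2m\kappa/n)^k+2\cdot4^me^{-n/(8\mu_2)}.
$$

Since $m\le2k$, $\mu_2\le\kappa$ and $e^{-x}\le(k/x)^k$, this is at most $(Ck\kappa/n)^k$. $\square$

### B.2 Proof of Theorem 4.5 (Uniqueness)

**Sufficiency.** A rule that equals $\Phi$ on tallies with fewer than $j$ repeats differs from VBC with probability $O(n^{-j})$, by (14). Theorem 4.3 then gives the claim.

**Necessity.** Suppose that a universal rule has bias $O(n^{-j})$ but differs from VBC on a tally with $d<j$ repeats, and take $d$ minimal. For a partition $\lambda=(\lambda_1,\dots,\lambda_\ell)$ of $m$, let $\delta_{\lambda,i}$ be the difference between the probabilities that the two rules assign to part $i$. Let $c_\lambda>0$ count the set partitions of $\{1,\dots,m\}$ with block sizes $\lambda$.

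Take $p$ uniform on $m$ points with distinct positive weights, now without normalizing their mean. For any function $f$, put $\nu_r=\mathbb E[w^rf]$. The pattern $\lambda$ contributes

$$
c_\lambda\,\frac{n!}{(n-\ell)!}\ \mathbb E\Big[S^{-m}\prod_{h\le\ell}w_h^{\lambda_h}\sum_{i\le\ell}\delta_{\lambda,i}f(y_i)\Big]
$$

to the difference between the two expectations of $f$. The total difference is $O(n^{-j})$. Multiply it by $n^d$ and let $n\to\infty$. The law of large numbers and bounded convergence give

$$
\sum_{\lambda:\ \ell=m-d}c_\lambda\sum_{i\le\ell}\delta_{\lambda,i}\,\nu_{\lambda_i}\prod_{h\ne i}\mu_{\lambda_h}=0.\tag{17}
$$

As the weights vary, $(\mu_1,\dots,\mu_m)$ covers an open set, since the Jacobian determinant is a nonzero multiple of a Vandermonde determinant. For fixed weights, $(\nu_1,\dots,\nu_m)$ is arbitrary, again by Vandermonde invertibility. Thus (17) is a polynomial identity.

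Each monomial determines both $\lambda$ and the value $\lambda_i$, and $\delta_{\lambda,i}$ depends only on these. Every $\delta_{\lambda,i}$ in (17) therefore vanishes, a contradiction. $\square$

### B.3 Verification of Equation (4)

The right side of (4) is equivariant, has degree five, is divisible by $\alpha_i$, and sums to one over $i$. After homogenization, it is the mean of a unique, possibly signed, five-vote rule. This rule sums to one, treats equal counts equally, and vanishes on candidates without votes.

At $\alpha_i=0$, the bracket in (4) equals $1-s_2+3s_2^2-2s_3-s_4$. Its unbiased estimate from four votes is $1,\frac56,\frac53,0,0$ on the patterns $(1,1,1,1)$, $(2,1,1)$, $(2,2)$, $(3,1)$ and $(4)$, respectively. These values are five times the probability of a candidate with one vote, and they agree with the table in Section 4.1.

This determines every tally except $(3,2)$. For $n=2$, formula (4) reduces to $10\alpha_i^3-15\alpha_i^4+6\alpha_i^5$, which is majority of five and settles that case. $\square$

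## Appendix C. Limitations and Future Work

The lower bound concerns polynomial corrections and repeated votes on one fixed batch. It does not cover procedures that change the candidate set between votes, such as the chain underlying [6], or nonpolynomial functions of the weights, such as (2). The constants in Corollary 4.4 are not optimized, and its upper bound is informative only when $n/B$ is large relative to $m$. We have not run training experiments, so whether (4) improves generation quality over ABC remains open.
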